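# EXACT ERROR BOUND MODULI FOR PERTURBED CONVEX CONSTRAINT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kruger, Ngai, and Théra estimated from below the error bound moduli of the convex $\varepsilon$-perturbations of a convex inequality. We obtain equalities valid for every $\varepsilon\ge0$. For any proper lower semicontinuous convex function on a Banach space, we compute the best constant in a local error bound shared by the perturbations on a common neighborhood. Under an upper semicontinuity condition on the subdifferential, which always holds in finite dimensions, we express the least modulus of the perturbations through first-order data at the reference point. In no infinite-dimensional space can such data suffice for all convex functions. We also compute the common-neighborhood constant for semi-infinite systems whose active constraints may change, and the best global constant for perturbations that obey an affine growth bound but need not be Lipschitz.

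**Key words.** error bounds, perturbations, approximate subdifferential, semi-infinite systems

**AMS subject classifications.** 49J52, 49J53, 90C31, 90C34

## 1. Introduction

This paper asks how much of the error bound modulus of a convex inequality survives a perturbation of a given size. Background on error bounds and their uses can be found in the surveys of Azé [1] and Pang [16].

Let $X\ne\{0\}$ be a real Banach space and $\Gamma_0(X)$ the set of proper lower semicontinuous convex functions $X\to\mathbb R\cup\{+\infty\}$. For $f\in\Gamma_0(X)$ put $S_f:=\{x: f(x)\le0\}$. An *error bound* is an inequality

$$\tau\, d(x,S_f)\le [f(x)]_+ ,\tag{1}$$

where $\alpha_+:=\max\{\alpha,0\}$. The suprema of the constants $\tau$ for which (1) holds near a point $\bar x$ with $f(\bar x)=0$, or on all of $X$, are the *moduli*

$$\operatorname{Er}f(\bar x):=\liminf_{x\to\bar x,\ f(x)>0}\frac{f(x)}{d(x,S_f)},\qquad \operatorname{Er}f:=\inf_{f(x)>0}\frac{f(x)}{d(x,S_f)}.$$

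Following Kruger, Ngai, and Théra [12], write $g\in\operatorname{Ptb}(f,\bar x,\varepsilon)$ if, for every $r>\varepsilon$, one has $|g-f|\le r\|\cdot-\bar x\|$ on a neighborhood of $\bar x$. Set

$$E_\varepsilon(f,\bar x):=\inf\{\operatorname{Er}g(\bar x): g\in\Gamma_0(X)\cap\operatorname{Ptb}(f,\bar x,\varepsilon)\}.\tag{2}$$

The main local result of [12] (Theorem 8 and Corollary 9 there) states that

$$E_\varepsilon(f,\bar x)\ge\varsigma(f,\bar x)-\varepsilon,\qquad\text{where }\ \varsigma(f,\bar x):=d(0,\operatorname{Bdry}\partial f(\bar x)),\tag{3}$$

and that (2) vanishes for all $\varepsilon>0$ when $\varsigma(f,\bar x)=0$. Kruger, López, and Théra [11, Theorem 2.2] proved that (2) vanishes whenever $\varepsilon>\varsigma(f,\bar x)$, even if only linear perturbations are allowed. Wei, Théra, and Yao [17, 18] gave stability criteria in terms of directional derivatives. These results tell when (2) is positive. To our knowledge, its value for $0<\varepsilon<\varsigma(f,\bar x)$ has not been determined.

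The closest quantitative work is finite-dimensional and treats a fixed system or vanishing perturbations. The modulus of a fixed system is estimated by Cánovas, Henrion, López, and Parra [6] and by Li, Meng, and Yang [13], and is studied through second-order data by Camacho [4]. Its limiting behavior for finite linear systems with varying coefficients is described by Camacho, Cánovas, López, and Parra [5].

Our main result, Theorem 7, involves the constant

$$\varsigma_\varepsilon(f,\bar x):=\sup_{\nu>0}\ \inf\big\{\|x^*\|:\ x^*\in\partial f(\bar x)+\varepsilon B^*,\ \|h\|=1,\ \langle x^*,h\rangle\ge[f'(\bar x;h)-\varepsilon]_+-\nu\big\}.\tag{4}$$

We prove that

$$E_\varepsilon(f,\bar x)=\varsigma_\varepsilon(f,\bar x)\quad\text{for all }\varepsilon\ge0$$

under the following condition, which is automatic if $\dim X<\infty$.

**(USC)** If $x_k\to\bar x$, $x_k^*\in\partial f(x_k)$, and $\{x_k^*\}$ is bounded, then $d(x_k^*,\partial f(\bar x))\to0$.

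The exact value can exceed the bound in (3) by an arbitrarily large factor. The loss caused by the perturbation can be of order $\sqrt\varepsilon$, and linear perturbations need not be the worst ones (Example 9).

Without (USC) we obtain only two-sided estimates of (2), and first-order data at $\bar x$ no longer determine it (Proposition 10). If the error bound is required on one neighborhood for all perturbations, however, the best constant can be computed with no additional assumption (Theorem 5).

We also treat semi-infinite systems

$$f_t(x)\le0\quad(t\in T)\tag{5}$$

of continuous convex functions depending continuously on an index in a compact space, with $f:=\max_tf_t$. When $0\in\operatorname{int}\partial f(\bar x)$, both [12, Theorem 18] and [17, Theorem 3.1] require all active constraints to stay active. Theorem 11 gives the exact common-neighborhood constant without this requirement.

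Section 2 is about local error bounds. Section 3 contains a global formula and uses it to remove the Lipschitz assumption from the case of [12, Theorem 25(i)] in which $0\notin\operatorname{int}\partial f(x)$ whenever $f(x)=0$.

We write $B_\delta(x)$ for a closed ball, $B^*$ for the dual unit ball, and $j(x)$ for any norm-one functional with $\langle j(x),x\rangle=\|x\|$. The inequality $|g-f|\le w$ means $f-w\le g\le f+w$. By convention, $\inf\emptyset=+\infty$, and $\operatorname{Er}g=0$ if $S_g=\emptyset$. The approximate subdifferential

$$\partial_\kappa f(x):=\{x^*: f(x)-\kappa+\langle x^*,\cdot-x\rangle\le f\}$$

is empty if $\kappa<0$ or $f(x)=+\infty$. We use the convex sum rule, Ekeland's principle, and the Brøndsted–Rockafellar theorem [3]: if $f\in\Gamma_0(X)$, $x^*\in\partial_\kappa f(x)$, and $\lambda>0$, then there are $y\in B_\lambda(x)$ and $y^*\in\partial f(y)$ with $\|y^*-x^*\|\le\kappa/\lambda$.

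## 2. Exact moduli of local error bounds

We begin with a single inequality and then pass to system (5). In the proofs we take $\bar x=0$. The first lemma is standard; see the proof of [12, Theorem 1].

**LEMMA 1.** *Let $g\in\Gamma_0(X)$, $S_g\neq\emptyset$, and $g(x)>0$.*

(i) *If $x^*\in\partial g(x)$, then $g(x)\le\|x^*\|\,d(x,S_g)$.*

(ii) *If $g(x)<\alpha\, d(x,S_g)$, then there are $y$ and $y^*\in\partial g(y)$ with $\|y-x\|<d(x,S_g)$, $g(y)>0$, and $\|y^*\|\le\alpha$.*

*Proof.* For (i), use $g(x)\le\langle x^*,x-u\rangle$ for $u\in S_g$. For (ii), Ekeland's principle gives a minimizer $y$ of $g_++\alpha\|\cdot-y\|$ with $\|y-x\|\le g(x)/\alpha$. Then $y\notin S_g$, so $g_+=g$ near $y$, and the sum rule applies. □

The sets in the next definition collect the subgradients that a perturbation can have at an infeasible point.

**DEFINITION 2.** A *tolerance* is a function $w=\varepsilon\|\cdot-x_0\|+\eta$ with $\varepsilon,\eta\ge0$ and $x_0\in X$. For $f\in\Gamma_0(X)$ and $c>0$ put

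$$D^w_cf(x):=\partial_\kappa(f+w)(x),\qquad \kappa:=\min\{2w(x),\ f(x)+w(x)-c\}.$$

Thus $x^*\in D_c^wf(x)$ if and only if $f(x)<\infty$ and

$$\ell(u):=\max\{c,\,f(x)-w(x)\}+\langle x^*,u-x\rangle\le f(u)+w(u)\quad\text{for all }u\in X.\tag{6}$$

**LEMMA 3.** *Let $f\in\Gamma_0(X)$, $c>0$, and let $w$ be a tolerance.*

(i) *For each $x^*\in D^w_cf(x)$ there is a $g\in\Gamma_0(X)$ with $|g-f|\le w$ on $X$, $g(x)\ge c$, and $x^*\in\partial g(x)$.*

(ii) *If $g\in\Gamma_0(X)$, $g(x)\ge c$, and $|g-f|\le w$ on $B_r(x)$, where $0<r\le\infty$, then*
$$\partial g(x)\subseteq D_c^wf(x)+(2w(x)/r)B^*.$$

*Proof.* (i) The affine function $v:=\varepsilon\langle j(x-x_0),\cdot-x_0\rangle+\eta$ satisfies $|v|\le w$ and $v(x)=w(x)$. Take $g:=\max\{f-v,\ell\}$ with $\ell$ from (6). Then $|g-f|\le w$, $g\ge\ell$, and $g(x)=\ell(x)\ge c$.

(ii) Let $x^*\in\partial g(x)$ and $a:=g(x)+\langle x^*,\cdot-x\rangle$. Then $a\le f+w$ on $B_r(x)$ and $a(x)\ge\max\{c,f(x)-w(x)\}$. This settles the case $r=\infty$.

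For $r<\infty$, the concave function equal to $a$ on $B_r(x)$ and to $-\infty$ elsewhere is continuous at $x\in\operatorname{dom}f$. By the sandwich theorem there is a continuous affine $m\le f+w$ with $m\ge a$ on $B_r(x)$. Its gradient $m^*$ lies in $D_c^wf(x)$ by (6). Since $m-a\geq0$ on the ball,
$$r\|m^*-x^*\|\le m(x)-a(x)\le2w(x).\qquad\square$$

**DEFINITION 4.** Let $f\in\Gamma_0(X)$, $f(\bar x)=0$, $\varepsilon\ge0$, and $\delta>0$. The *uniform modulus* $U_{\varepsilon,\delta}(f,\bar x)$ is the supremum of the numbers $\tau\ge0$ for which there is a $\rho>0$ such that

$$\tau\,d(x,S_g)\le[g(x)]_+\quad\text{for all }x\in B_\rho(\bar x)\tag{7}$$

whenever $g\in\Gamma_0(X)$ and $|g-f|\le\varepsilon\|\cdot-\bar x\|$ on $B_\delta(\bar x)$.

**THEOREM 5.** *Let $f\in\Gamma_0(X)$, $f(\bar x)=0$, $\varepsilon\ge0$, and $w:=\varepsilon\|\cdot-\bar x\|$. For every $\delta>0$,*

$$U_{\varepsilon,\delta}(f,\bar x)=\tau_\varepsilon(f,\bar x):=\liminf_{x\to\bar x}\ \inf_{c>0}\ d(0,D_c^wf(x)).$$

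*Proof.* Let $\tau$ and $\rho$ be as in Definition 4, and let $x\in B_\rho(0)$ and $x^*\in D^w_cf(x)$. The function $g$ of Lemma 3(i) satisfies
$$\tau\, d(x,S_g)\le g(x)\le\|x^*\|\,d(x,S_g),\qquad 0<d(x,S_g)<\infty.$$
Hence $\tau\le\|x^*\|$, and $U_{\varepsilon,\delta}(f,0)\le\tau_\varepsilon(f,0)$.

Conversely, let $\alpha>U_{\varepsilon,\delta}(f,0)$ and $0<\rho<\delta/4$. Some admissible $g$ violates (7) with $\tau=\alpha$. Since $0\in S_g$, Lemma 1(ii) gives $y\in B_{2\rho}(0)$ with $c:=g(y)>0$ and $d(0,\partial g(y))\le\alpha$. Lemma 3(ii) with $r=\delta/2$ yields $d(0,D_c^wf(y))\le\alpha+8\varepsilon\rho/\delta$. Let $\rho\downarrow0$. □

In particular, $\tau_\varepsilon(f,\bar x)$ is nonincreasing in $\varepsilon$. For $\varepsilon=0$ the theorem reduces to the known subdifferential formula for $\operatorname{Er}f(\bar x)$.

*Remark 6.* In finite dimensions (USC) follows from the closedness of the graph of $\partial f$. In any Banach space it holds if $f$ is continuous at $\bar x$ and $f(\bar x+h)=f'(\bar x;h)+o(\|h\|)$; cf. Gregory [9]. Indeed, given $\nu>0$, choose $s>0$ with $f(sh)\le s(f'(0;h)+\nu)$ for all unit $h$. For large $k$ and all unit $h$,
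$$s\langle x_k^*,h\rangle\le f(sh)-f(x_k)+\langle x_k^*,x_k\rangle\le s(f'(0;h)+2\nu),$$
so $x_k^*\in\partial f(0)+2\nu B^*$. This covers finite maxima of Fréchet differentiable convex functions, and continuous sublinear functions at the origin.

We now turn to the quantity (2). Step 3 below modifies $f$ on a sequence of shrinking scales, a device familiar from Gfrerer's work on metric subregularity [8]. Here the modification must also preserve convexity.

**THEOREM 7.** *Let $f\in\Gamma_0(X)$, $f(\bar x)=0$, and $\varepsilon\ge0$. Then*

$$[\varsigma(f,\bar x)-\varepsilon]_+\ \le\ \lim_{r\downarrow\varepsilon}\tau_r(f,\bar x)\ \le\ E_\varepsilon(f,\bar x)\ \le\ \varsigma_\varepsilon(f,\bar x).\tag{8}$$

*If* (USC) *holds, in particular if $\dim X<\infty$, then the last three quantities are equal.*

*Proof.* We omit the arguments $(f,0)$.

*Step 1: the first two inequalities.* Let $r>\varepsilon$, $w=r\|\cdot\|$, and $x^*\in D_c^wf(x)$. Setting $u=0$ in (6) gives

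$$\langle x^*,x\rangle\ge\max\{c,\ f(x)-r\|x\|\}.\tag{9}$$

In particular $x\neq0$. Let $0\le\gamma<\varsigma$. If $0\in\partial f(0)$, then $\gamma B^*\subseteq\partial f(0)$, so $f\ge\gamma\|\cdot\|$, and (9) gives $\|x^*\|\ge\gamma-r$. Otherwise $0\notin\partial f(0)+\gamma B^*$, so there is a $u$, independent of $x$, with $f(u)<-\gamma\|u\|$. Then (6) gives $\|x^*\|\,\|u-x\|\ge(\gamma-r)\|u\|$. In both cases, letting $x\to0$ and $\gamma\uparrow\varsigma$, we obtain $\tau_r\ge\varsigma-r$. This proves the first inequality.

Each $g\in\Gamma_0(X)\cap\operatorname{Ptb}(f,0,\varepsilon)$ is admissible for $U_{r,\delta}$ with some $\delta>0$. Theorem 5 gives $\operatorname{Er}g(0)\ge\tau_r$, which proves the second inequality.

*Step 2: the third inequality, first case.* Assume $\varsigma_\varepsilon<\infty$ and put $F:=f+\varepsilon\|\cdot\|$. By (4) there are $x_k^*\in\partial F(0)$, unit vectors $h_k$, and positive $\nu_k\to0$ such that

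$$\|x_k^*\|\to\varsigma_\varepsilon,\qquad\langle x_k^*,h_k\rangle\ge[f'(0;h_k)-\varepsilon]_+-\nu_k.\tag{10}$$

Since $F'(0;\cdot)\ge x_k^*$, the function
$$p_k(h):=\inf_{v\in X}\{F'(0;v)-\langle x_k^*,v\rangle+\|h-v\|\}$$
is sublinear and satisfies $0\le p_k\le\|\cdot\|$ and $p_k\le F'(0;\cdot)-x_k^*$. Passing to a subsequence, assume $p_k(h_k)\to\beta$.

Suppose that $\beta>0$. The Hahn–Banach theorem gives linear functionals $q_k^*\le p_k$ with $\langle q_k^*,h_k\rangle=p_k(h_k)$. They satisfy $\|q_k^*\|\le1$ and $x_k^*+q_k^*\in\partial F(0)$. For large $k$, convexity of $\partial F(0)$ and (10) give
$$y_k^*:=x_k^*+\frac{2\nu_k}{p_k(h_k)}\,q_k^*\in\partial F(0),\qquad\langle y_k^*,h_k\rangle>[f'(0;h_k)-\varepsilon]_+.$$
The function $g_k:=\max\{f-\varepsilon j(h_k),\,y_k^*\}$ belongs to $\Gamma_0(X)$ and satisfies $|g_k-f|\le\varepsilon\|\cdot\|$. For all small $t>0$ we have $g_k(th_k)=\langle y_k^*,th_k\rangle>0$, so $y_k^*\in\partial g_k(th_k)$. By Lemma 1(i),
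$$E_\varepsilon\le\operatorname{Er}g_k(0)\le\|y_k^*\|\to\varsigma_\varepsilon.$$

*Step 3: the third inequality, second case.* Suppose that $\beta=0$. Then there are $v_k$ with $\|v_k-h_k\|\to0$ and $F'(0;v_k)-\langle x_k^*,v_k\rangle\to0$. We may normalize so that $\|v_k\|=1$. By (10), $\liminf_k\langle x_k^*,v_k\rangle\ge0$. After passing to a subsequence,
$$[F'(0;v_k)]_+<\langle x_k^*,v_k\rangle+3^{-k}.$$
Choose $t_k>0$ so small that $t_{k+1}\le t_k/3$ and that $x_k:=t_kv_k$ satisfies $[F(x_k)]_+<\langle x_k^*,x_k\rangle+3^{-k}t_k$. Define
$$\ell_k(u):=\langle x_k^*,u\rangle+3^{-k}\big(3\langle j(v_k),u\rangle-t_k\big),\qquad g:=\max\{F,\ \sup_k\ell_k\}.$$
Then

$$\ell_k(u)\le F(u)+3^{-k}(3\|u\|-t_k),\qquad\ell_k(x_k)>[F(x_k)]_++3^{-k}t_k.\tag{11}$$

If $\|u\|\le t_k/3$, the first estimate gives $\ell_i(u)\le F(u)$ for $i\le k$ and $\ell_i(u)\le F(u)+3^{-k}\|u\|$ for $i>k$. Hence $g\in\Gamma_0(X)\cap\operatorname{Ptb}(f,0,\varepsilon)$.

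The same estimate gives $\ell_i(x_k)\le F(x_k)$ for $i<k$ and $\ell_i(x_k)\le F(x_k)+3^{-k}t_k$ for $i>k$. By the second estimate in (11), $g(x_k)=\ell_k(x_k)>0$. So the gradient of $\ell_k$ lies in $\partial g(x_k)$, and
$$E_\varepsilon\le\operatorname{Er}g(0)\le\lim_k\,(\|x_k^*\|+3^{1-k})=\varsigma_\varepsilon.$$

*Step 4: equality under* (USC). We may assume $\lim_{r\downarrow\varepsilon}\tau_r<\infty$. Fix $r>\varepsilon$ and put $w=r\|\cdot\|$. Choose $x_k\to0$, $c_k>0$, and $x_k^*\in D_{c_k}^wf(x_k)$ with $\|x_k^*\|\to\tau_r$. Let $h_k:=x_k/\|x_k\|$. By (9) and the inequality $f(x_k)\ge f'(0;x_k)$,
$$\langle x_k^*,h_k\rangle\ge[f'(0;h_k)-r]_+.$$
Since $x_k^*\in\partial_{2r\|x_k\|}(f+w)(x_k)$, the Brøndsted–Rockafellar theorem and the sum rule give $y_k\to0$ and $y_k^*\in\partial f(y_k)$ with $\limsup_k\|x_k^*-y_k^*\|\le r$. By (USC), $d(y_k^*,\partial f(0))\to0$.

For large $k$ there is therefore a $z_k^*\in\partial f(0)+\varepsilon B^*$ with $\|z_k^*-x_k^*\|\le2(r-\varepsilon)$. The pair $(z_k^*,h_k)$ is feasible in (4) for $\nu=3(r-\varepsilon)$. Thus the infimum corresponding to this $\nu$ is at most $\tau_r+2(r-\varepsilon)$. Letting $r\downarrow\varepsilon$ gives $\varsigma_\varepsilon\le\lim_{r\downarrow\varepsilon}\tau_r$. □

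The next corollary compares the exact value with (3).

**COROLLARY 8.** *Let $f\in\Gamma_0(X)$ and $f(\bar x)=0$.*

(i) *Suppose that $0\in\partial f(\bar x)$, or that some least-norm element of $\partial f(\bar x)$ lies in $\operatorname{Bdry}\partial f_+(\bar x)$. Then $E_\varepsilon(f,\bar x)=[\varsigma(f,\bar x)-\varepsilon]_+$ for all $\varepsilon\ge0$.*

(ii) *$E_\varepsilon(f,\bar x)>0$ if and only if $\varepsilon<\varsigma(f,\bar x)$.*

(iii) *If $\dim X<\infty$, then*
$$\lim_{\varepsilon\downarrow0}E_\varepsilon(f,\bar x)=E_0(f,\bar x)=d\big(0,\ \partial f(\bar x)\cap\operatorname{Bdry}\partial f_+(\bar x)\big).$$
*If moreover $\partial f(\bar x)\ne\emptyset$ and the hypothesis of* (i) *fails, then $E_\varepsilon(f,\bar x)>\varsigma(f,\bar x)$ for all small $\varepsilon$.*

*Proof.* For $x^*\in\partial f(0)$,

$$d(x^*,\operatorname{Bdry}\partial f_+(0))=\inf_{\|h\|=1}\big([f'(0;h)]_+-\langle x^*,h\rangle\big),\tag{12}$$

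because both sides equal $\sup\{r\geq0:x^*+rB^*\subseteq\partial f_+(0)\}$.

(i) By (8) it suffices to show that $\varsigma_\varepsilon\le[\varsigma-\varepsilon]_+$ when $\varsigma<\infty$. Fix $\nu>0$. If $0\in\partial f(0)$, then $f=f_+$, and (12) gives a unit $h$ with $f'(0;h)\le\varsigma+\nu$. Use $x^*=[\varsigma-\varepsilon]_+j(h)$ in (4).

Otherwise let $p^*$ be the given element, so that $\|p^*\|=\varsigma>0$. By (12) there is a unit $h$ with $\langle p^*,h\rangle\ge[f'(0;h)]_+-\nu$. Use $x^*=[1-\varepsilon/\varsigma]_+p^*$ in (4).

(ii) In view of (8) and (i), only the case $0\notin\partial f(0)$, $\varepsilon\ge\varsigma$ remains. Weak\* compactness gives $0\in\partial f(0)+\varepsilon B^*$. Use $x^*=0$ in (4), with any unit $h$ such that $f'(0;h)<0$.

(iii) For $\varepsilon>0$ we have $\tau_{2\varepsilon}\le E_\varepsilon\le E_0$, so Theorem 7 gives $E_\varepsilon\to E_0=\varsigma_0$. The remaining assertions follow from (4), (12), and compactness. □

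Apart from the endpoint $\varepsilon=\varsigma(f,\bar x)$, assertion (ii) is contained in [11, Theorem 2.2]. For finite maxima of smooth convex functions, the distance in (iii) is the lower estimate of $\operatorname{Er}f(\bar x)$ found in [6]; for finite linear systems see also [5].

*Example 9.* In the Euclidean plane let $f(x)=\langle e,x\rangle+r\|x\|$, where $\|e\|=1$ and $0<r<1$. Let $0\le\varepsilon<\min\{r,1-r\}$. Then $[f'(0;h)-\varepsilon]_+$ agrees on unit vectors with the support function of $K:=\operatorname{conv}(\{0\}\cup B_{r-\varepsilon}(e))$. Hence $\varsigma_\varepsilon(f,0)$ is the least norm in $B_{r+\varepsilon}(e)\setminus\operatorname{int}K$.

Put $\theta_0:=\arcsin(r-\varepsilon)$ and consider the ray from $0$ at angle $\theta$ to $e$. If $\theta<\theta_0$, its nonzero points outside $\operatorname{int}K$ have norm at least $\cos\theta_0$. If $\theta\ge\theta_0$, it misses $\operatorname{int}K$ and enters the larger ball, if at all, at distance $\cos\theta-\sqrt{(r+\varepsilon)^2-\sin^2\theta}$. This distance increases with $\theta$. Therefore

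$$E_\varepsilon(f,0)=\sqrt{1-(r-\varepsilon)^2}-2\sqrt{r\varepsilon}.$$

Estimate (3) gives only $1-r-\varepsilon$. As $\varepsilon\downarrow0$ the ratio of the two tends to $\sqrt{(1+r)/(1-r)}$, which is unbounded in $r$.

By scaling the case $\varepsilon=0$, every linear $\varepsilon$-perturbation of $f$ has modulus at least $\sqrt{(1-\varepsilon)^2-r^2}$. So linear perturbations, which suffice to determine the radius in [11], do not determine (2).

We next show that (USC) cannot be omitted in any infinite-dimensional space.

**PROPOSITION 10.** *If $\dim X=\infty$, there are Lipschitz convex functions $f_1,f_2$ vanishing at $0$, with the same directional derivatives and subdifferential there, such that $E_\varepsilon(f_1,0)\ge4$ and $E_\varepsilon(f_2,0)\le2$ for $0\le\varepsilon<1/20$.*

*Proof.* Fix a unit vector $e$, put $e^*:=j(e)$, and let $f_1:=\max\{e^*,\ 10e^*+2\|\cdot\|\}$. This function satisfies (USC) by Remark 6. Let $(x^*,h)$ be feasible in (4) for $f_1$. Then
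$$x^*\in(1-\lambda)e^*+\lambda(10e^*+2B^*)+\varepsilon B^*$$
for some $\lambda\in[0,1]$. The number $m:=[f_1(h)]_+$ satisfies $m\ge\langle e^*,h\rangle+1/5$, whence
$$m-\varepsilon-\nu\le\langle x^*,h\rangle\le m-(1-\lambda)/5+\varepsilon.$$
For small $\nu$ this forces $\lambda\ge1/2$. So $\|x^*\|\ge\langle x^*,e\rangle\ge1+7\lambda-\varepsilon\ge4$, and Theorem 7 gives $E_\varepsilon(f_1,0)\ge4$.

By the Josefson–Nissenzweig theorem [7, Chapter XII], $X^*$ contains a weak\* null sequence of unit vectors $u_k^*$. Put
$$q:=\sup_k\,(e^*+u_k^*-k^{-2}),\qquad f_2:=\max\{f_1,q\}.$$
The function $q$ is $2$-Lipschitz, and $q(0)=0$. Since $\langle u_k^*,h\rangle\to0$ for each $h$, we have $q'(0;\cdot)=e^*$. Thus $f_2'(0;\cdot)=f_1$.

Choose unit vectors $z_k$ with $\langle u_k^*,z_k\rangle\ge3/4$ and set $h_k:=z_k-(\langle e^*,z_k\rangle+1/2)e$. Then $\langle e^*,h_k\rangle=-1/2$ and $\|h_k\|\le5/2$, so $f_1(h_k)\le0$. On the other hand, $\liminf_k\langle e^*+u_k^*,h_k\rangle\ge1/4$. For large $k$ the points $x_k:=h_k/k$ therefore satisfy
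$$0<f_2(x_k)=q(x_k)\le2\,d(x_k,S_{f_2}).$$
Hence $E_\varepsilon(f_2,0)\le\operatorname{Er}f_2(0)\le2$. □

We pass to system (5). Let $T$ be a nonempty compact Hausdorff space. As in [12], $\mathcal G(X,T)$ is the class of families of continuous convex functions $f_t:X\to\mathbb R$ for which $t\mapsto f_t(x)$ is continuous for every $x$. For such a family write $f:=\max_tf_t$ and $\hat f_t:=f_t-f_t(\bar x)$. The function $f$ is continuous, and by [10, Theorem 4.2.3],

$$\partial f(x)=\overline{\operatorname{conv}}^{\,*}\bigcup\{\partial f_t(x): f_t(x)=f(x)\},\tag{13}$$

where the closure is taken in the weak\* topology.

Let $f(\bar x)=0$ and $w:=\varepsilon\|\cdot-\bar x\|$. Define $U_{\varepsilon,\delta}(\{f_t\},\bar x)$ as the supremum of the numbers $\tau\ge0$ for which there is a $\rho>0$ such that (7) holds for every $\{g_t\}\in\mathcal G(X,T)$ satisfying the following two conditions:

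- **(P1)** $g(\bar x)=0$, and $|\hat g_t-\hat f_t|\le w$ on $B_\delta(\bar x)$ for all $t$;
- **(P2)** $|g_t(\bar x)-f_t(\bar x)|\le\rho$ for all $t$.

Here (P1) is condition (C3) of [12], and (P2) comes from [15]. No inclusion between the active index sets is imposed. Put
$$Q_{\rho,c}(x):=\overline{\operatorname{conv}}^{\,*}\bigcup\{D_c^w\hat f_t(x):\ f_t(\bar x)\ge-\rho\}.$$

**THEOREM 11.** *Let $\{f_t\}\in\mathcal G(X,T)$, $f(\bar x)=0$, $\varepsilon\ge0$, and $\delta>0$. Then*

$$U_{\varepsilon,\delta}(\{f_t\},\bar x)=\lim_{\rho\downarrow0}\ \inf\{d(0,Q_{\rho,c}(x)):\ x\in B_\rho(\bar x),\ c>0\}.\tag{14}$$

*Proof.* The limit exists by monotonicity. The convex functions $F_t:=\hat f_t+w$ vanish at $0$ and are majorized by the continuous function $f+w-\min_sf_s(0)$. Hence there is an $L\ge1$ such that $F_t\le L\|\cdot\|$ on a ball around $0$ independent of $t$. Below, $\rho$ is so small that $B_{2\rho}(0)$ lies in this ball and $\rho<\delta/4$.

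*The inequality $\ge$.* Let $\alpha>U_{\varepsilon,\delta}(\{f_t\},0)$. As in Theorem 5, there are a family $\{g_t\}$ satisfying (P1) and (P2) and a point $y\in B_{2\rho}(0)$ with $c:=g(y)>0$ and $d(0,\partial g(y))\le\alpha$. If $g_t(y)=c$, then $\hat g_t(y)\ge c$, because $g_t(0)\le0$. Moreover,
$$f_t(0)\ge g_t(0)-\rho=c-\hat g_t(y)-\rho\ge-(2L+1)\rho.$$
Lemma 3(ii) gives
$$\partial g_t(y)\subseteq Q_{(2L+1)\rho,\,c}(y)+(8\varepsilon\rho/\delta)B^*.$$
The set on the right is convex and weak\* closed, so by (13) it contains $\partial g(y)$. Letting $\rho\downarrow0$ shows that the right-hand side of (14) is at most $\alpha$.

*The inequality $\le$.* Let $\tau$ be admissible with radius $\rho_0$. Let $(L+1)\rho\le\rho_0$, $x\in B_\rho(0)$, $c>0$, and $x^*\in Q_{\rho,c}(x)$. We must show that $\tau\le\|x^*\|$. For this we need a version of Lemma 3(i) that is continuous in $t$. Fix $\theta\in(0,1)$ and put
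$$c_t:=\min\big\{F_t(x),\ \max\{c,\hat f_t(x)-w(x)\}\big\},$$
$$\psi_t(u):=\min_{\theta\le\lambda\le1}\Big\{(1-\lambda)c_t+\lambda F_t\Big(x+\frac{u-x}{\lambda}\Big)\Big\}.$$
The expression in braces is jointly convex in $(u,\lambda)$, so $\psi_t$ is convex. The choices $\lambda=1$ and $\lambda=\theta$ give
$$\psi_t\le F_t,\qquad\psi_t(x)\le c_t+2\theta w(x).$$
In particular, $\psi_t$ is continuous. The $F_t$ are convex and pointwise bounded, hence equi-Lipschitz on each line segment. It follows that $t\mapsto\psi_t(u)$ is continuous for every $u$.

Since $u=(1-\lambda)x+\lambda(x+(u-x)/\lambda)$, we also have

$$q\le\psi_t\quad\text{for every convex }q\le F_t\text{ with }q(x)\le c_t.\tag{15}$$

Taking $q=\hat f_t-\varepsilon j(x)$ shows that $|\psi_t-\hat f_t|\le w$ on $X$. In particular $\psi_t(0)=0$.

Now set
$$\beta_t:=\min\{0,\ c-c_t,\ f_t(0)+\rho\},\qquad\beta:=\max_t\beta_t,\qquad g_t:=\psi_t+\beta_t-\beta.$$
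As $c_t\le L\rho$, we have $f_t(0)-L\rho\le\beta_t\le f_t(0)+\rho$ and $-L\rho\le\beta\le0$. Thus $\{g_t\}\in\mathcal G(X,T)$ satisfies (P1), and (P2) with $\rho_0$. Also $g(x)\le c-\beta+2\theta w(x)$.

Suppose that $f_t(0)\ge-\rho$ and $u^*\in D_c^w\hat f_t(x)$. Then $c_t=\max\{c,\hat f_t(x)-w(x)\}$ and $\beta_t=c-c_t$. By (6) and (15),
$$g\ge c-\beta+\langle u^*,\cdot-x\rangle.$$
The functionals $u^*$ satisfying this inequality form a weak\* closed convex set, which therefore contains $x^*$. Hence $0<c\le c-\beta\le\|x^*\|\,d(x,S_g)$, and
$$\tau\,d(x,S_g)\le g(x)\le\big(1+2\theta w(x)/c\big)\|x^*\|\,d(x,S_g).$$
Divide by $d(x,S_g)$ and let $\theta\downarrow0$. □

For smooth systems in finite dimensions, (14) has a closed form.

**COROLLARY 12.** *Under the assumptions of Theorem 11, the following hold.*

(i) $U_{\varepsilon,\delta}(\{f_t\},\bar x)\ge d(0,\partial f(\bar x))-\varepsilon$.

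(ii) *Suppose that $\dim X=n<\infty$, $\varepsilon>0$, and $f_t$ is differentiable at $\bar x$ whenever $f_t(\bar x)=0$. Then*
$$U_{\varepsilon,\delta}(\{f_t\},\bar x)=[\mu-\varepsilon]_+,\qquad\mu:=\inf_J\,d\big(0,\operatorname{conv}\{\nabla f_t(\bar x):t\in J\}\big),$$
*where $J$ ranges over the nonempty sets of at most $n$ indices active at $\bar x$.*

*Proof.* Let $\|x\|\le\rho$, $f_t(0)\ge-\rho$, and $u^*\in D_c^w\hat f_t(x)$. By (6),

$$\langle u^*,x\rangle\ge c,\qquad\langle u^*,u-x\rangle\le\hat f_t(u)+w(u)\quad\text{for all }u.\tag{16}$$

(i) Given $0\le\gamma<d(0,\partial f(0))$, fix $u$ with $f(u)<-\gamma\|u\|$. Then $\langle u^*,u-x\rangle\le\rho-(\gamma-\varepsilon)\|u\|$, and this inequality extends to all of $Q_{\rho,c}(x)$. Letting $\rho\downarrow0$ in (14) gives the lower bound $\gamma-\varepsilon$.

(ii) By (16), the functionals $u^*$ are uniformly bounded for small $\rho$. Every cluster point $(s,v^*)$ of the pairs $(t,u^*)$ as $\rho\downarrow0$ satisfies $f_s(0)=0$ and $v^*\in\nabla f_s(0)+\varepsilon B^*$. So, given $\nu>0$, each $u^*$ lies within $\varepsilon+\nu$ of an active gradient once $\rho$ is small.

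For fixed $x$ and $c$, a polytope spanned by finitely many such $u^*$ misses $0$, by (16). Its least-norm points therefore lie on its boundary. By Carathéodory's theorem in a supporting hyperplane, they are convex combinations of at most $n$ of the $u^*$. Hence $d(0,Q_{\rho,c}(x))\ge\mu-\varepsilon-\nu$, which proves the lower bound.

Conversely, fix $J$ and put $a_t^*:=\nabla f_t(0)$. Let $p^*$ be a least-norm point of $\operatorname{conv}\{a_t^*:t\in J\}$ and $m:=\|p^*\|$.

- If $m>0$, separation gives a unit $h$ with $\langle a_t^*,h\rangle\ge m$ on $J$. Put $b_t^*:=a_t^*-sp^*/m$ with $0<s<\min\{\varepsilon,m\}$.
- If $m=0$, the $a_t^*$ span a proper subspace and so annihilate some unit $h$. Put $b_t^*:=a_t^*+sj(h)$ with $0<s<\varepsilon$.

In both cases $b_t^*\le\hat f_t+w$ and $\langle b_t^*,h\rangle>[\langle a_t^*,h\rangle-\varepsilon]_+$. By (6), $b_t^*\in D_c^w\hat f_t(\lambda h)$ for all $t\in J$ if $\lambda>0$, and then $c>0$, are small enough. The convex hull of the $b_t^*$ contains a point of norm $m-s$ in the first case and of norm $s$ in the second. Optimizing over $s$ bounds (14) by $[m-\varepsilon]_+$. □

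Thus, in the setting of (ii), a uniform local error bound survives small perturbations that may change the active set exactly when $\mu>0$. Related qualitative criteria for finite linear systems are due to Luo and Tseng [14] and Azé and Corvellec [2].

## 3. Exact moduli of global error bounds

The sets of Definition 2 also give the best global constant. In contrast with [12, Definition 24], only the values of $g-f$ are restricted here.

**THEOREM 13.** *For every $f\in\Gamma_0(X)$ and every tolerance $w$,*

$$\inf\{\operatorname{Er}g:\ g\in\Gamma_0(X),\ |g-f|\le w\text{ on }X\}=\inf_{x\in X,\ c>0}d(0,D_c^wf(x)).\tag{17}$$

*Proof.* Every $g\in\Gamma_0(X)$ satisfies $\operatorname{Er}g=\inf_{g(x)>0}d(0,\partial g(x))$. If $S_g\ne\emptyset$, this follows from Lemma 1. Otherwise $g$ is bounded below, and both sides vanish by our convention and Ekeland's principle. By Lemma 3 with $r=\infty$, the union of the sets $\partial g(x)$ over all admissible $g$ with $g(x)>0$ equals $\bigcup_{c>0}D_c^wf(x)$. □

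Fix $x_0\in X$ and put $w_\varepsilon:=\varepsilon(1+\|\cdot-x_0\|)$. Let $G(\varepsilon)$ be the value (17) for $w=w_\varepsilon$, and let
$$s(\varepsilon):=\inf\{d(0,\partial f(x)):\ f(x)>-w_\varepsilon(x)\}.$$
Both functions are nonincreasing.

**COROLLARY 14.** *For every $f\in\Gamma_0(X)$, one has $\lim_{\varepsilon\downarrow0}G(\varepsilon)=\lim_{\varepsilon\downarrow0}s(\varepsilon)$.*

*Proof.* If $c:=f(x)+w_\varepsilon(x)>0$ and $x^*\in\partial f(x)$, then $x^*+\varepsilon j(x-x_0)\in D_c^{w_\varepsilon}f(x)$. Hence $G(\varepsilon)\le s(\varepsilon)+\varepsilon$.

For the converse we use the same scaling as the proof of [12, Theorem 28]. Let $M>\lim_{\varepsilon\downarrow0}G(\varepsilon)$ and $0<\varepsilon\le1/4$. Choose $x$, $c$, and $x^*\in D_c^{w_\varepsilon}f(x)$ with $\|x^*\|<M$, and put $R:=1+\|x-x_0\|$. The Brøndsted–Rockafellar theorem gives $y$ and $y^*\in\partial(f+w_\varepsilon)(y)$ with
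$$\|y-x\|\le\sqrt\varepsilon\,R,\qquad\|y^*-x^*\|\le2\sqrt\varepsilon.$$
Then $R\le2(1+\|y-x_0\|)$, and (6) gives $f(y)+w_\varepsilon(y)>-M\sqrt\varepsilon\,R$. Consequently,
$$s(\varepsilon+2M\sqrt\varepsilon)\le d(0,\partial f(y))\le M+2\sqrt\varepsilon+\varepsilon.$$
Let $\varepsilon\downarrow0$. □

*Remark 15.* Suppose that $S_f\neq\emptyset$, that $0\notin\operatorname{int}\partial f(x)$ whenever $f(x)=0$, and that the asymptotic qualification condition of [12] holds. Then [12, Proposition 23] identifies the limit in Corollary 14 with $\inf_{f(x)=0}d(0,\operatorname{Bdry}\partial f(x))$. So in this case the conclusion of [12, Theorem 25(i)] holds with no Lipschitz condition on $g-f$, and its constant is optimal for the enlarged class of perturbations. The same conclusion holds for systems with arbitrary index sets, since $|g_t-f_t|\le w$ for all $t$ implies $|\sup_tg_t-\sup_tf_t|\le w$.

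In the interior case the Lipschitz condition cannot simply be dropped. For $f(x)=|x|$, $\varepsilon>0$, and $0<\theta<1$, the function $g(x)=\max\{|x|-\varepsilon,\theta|x|\}$ satisfies $|g-f|\le\varepsilon$ and $\operatorname{Er}g=\theta$.
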